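# Dual Value Iteration for Incentive Problems with a Patient Principal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contraction estimates for recursive Lagrangian methods deteriorate as the principal's discount factor $\beta$ approaches one. We give estimates that do not. We consider concave incentive problems with finitely many shocks, compact action sets, a uniformly slack plan and a uniformly strictly concave objective. With the agents' discount factor held fixed, normalized dual value iteration converges uniformly over $\beta$ in an interval $[\beta_0,1]$, which includes the undiscounted case. Under strong concavity, the error after $n$ steps is at most $C\beta^n/(1+\beta+\dots+\beta^{n-1})$, and this order is sharp. Under further smoothness, interiority and rank conditions, the error is at most $C\alpha^n$, with $\alpha<1$ independent of $\beta$.

JEL codes: C61, D82, D86, E61.

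Keywords: Dynamic Contracts, Duality, Relative Value Iteration, Turnpike.

## 1 Introduction

In a dynamic incentive problem, current constraints involve future payoffs. Recursive Lagrangian methods handle this by carrying accumulated multipliers, or *weights*, as state variables. The value function is then computed by iterating a dual Bellman operator $\mathscr D$. Theorem 1 of Messner, Pavoni and Sleet (2012), henceforth MPS, states that $\mathscr D$ is a contraction, given concavity, a Slater condition and three bounding functions. Pavoni, Sleet and Messner (2018) prove a contraction theorem for a wider class of problems.

Such theorems have a built-in limit. Since $\mathscr D(V+c)=\mathscr DV+\beta c$, an error in the level of $V$ decays at rate $\beta$. The number of iterations needed therefore grows at least like $1/(1-\beta)$, and the theory is silent at $\beta=1$. Yet a principal who is much more patient than the agents is central to models of social insurance across generations (Phelan, 2006; Farhi and Werning, 2007).

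This paper removes that limit. We subtract a constant after each iteration, which leaves policies unchanged and still allows the level of the value function to be recovered. Theorem 1 gives three results for all $\beta$ in an interval $[\beta_0,1]$, with constants independent of $\beta$.

1. With a uniformly strictly concave objective, the normalized Bellman equation has a unique solution in a specified class, and iteration converges to it uniformly in $\beta$.
2. With a strongly concave objective, the error is $O(\beta^n/b_n)$, where $b_n=1+\beta+\dots+\beta^{n-1}$. One example attains this order for all $n$ and $\beta$ simultaneously.
3. Under further smoothness, interiority and rank conditions, convergence is geometric at a rate $\alpha<1$ independent of $\beta$. For patient principals this is faster than $\beta^n$.

Our hypotheses and those of MPS are not nested. We drop their bounding functions and the requirement $\beta<1$. We add compact action sets, strict concavity, a plan with slack at every history, and $\beta\ge\beta_0$. Section 6 verifies these conditions in their applications.

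Section 2 solves the example that makes the second bound sharp. Sections 3 and 4 set out the problems and the dual recursion. Section 5 proves the main theorem, Section 6 applies it, and Section 7 treats policies.

### 1.1 Related literature

The recursive Lagrangian approach is due to Marcet and Marimon (2019). The closest results are the two contraction theorems above. Bloise and Siconolfi (2022), Shen, Kübler and Zhou (2025) and Gan and Mandal (2026) study related recursions, all with discounting. Peng, Stachurski and Yeh (2026) allow general discount operators but require a spectral radius below one, which excludes $\beta=1$ here. To our knowledge, no estimate uniform in $\beta$ was available for the general dual operator.

Normalized iteration goes back to White (1963). Its standard analysis needs the transition laws from different states to overlap, and those of the weights need not. Akian, Gaubert and Nussbaum (2016) obtain geometric convergence from a spectral condition on a semidifferential. Section 2 shows that geometric convergence can fail in our setting.

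The proof borrows several ideas. Monotonicity of the product of price and state differences comes from turnpike theory (Cass and Shell, 1976; Brock and Majumdar, 1978). The drift argument is standard (Meyn and Tweedie, 1993). The cutoffs imitate the Caccioppoli and Agmon estimates for elliptic equations. The third result is related to the decay of sensitivity proved by Shin, Anitescu and Zavala (2022) under a constraint qualification. The obstacle specific to our setting is that weights are unbounded and we control only their first moments. We overcome it by letting the cutoff move only at random dates when the weights are small.

## 2 A Simple Example

There are no shocks. The principal chooses $y_t\in[-1,1]$ and $z_t\in[0,1]$, receives $-y_t^2-z_t-z_t^2$, and discounts at $\beta\in[\frac12,1]$. The agent's promised utility satisfies $w_t=y_t+\frac12w_{t+1}$. The two constraints are $z_t\ge\pm(w_t-w_{t+1})$. Let $\mu$ be the weight on $w_0$ and $\xi$ the difference of the two multipliers. The dual operator is

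$$\mathscr DV(\mu)=\inf_{\xi}\Big\{\max_y[(\mu+\xi)y-y^2]+\max_z[(|\xi|-1)z-z^2]+\beta V\Big(\frac{\mu-\xi}{2\beta}\Big)\Big\}.$$

Let $V$ be convex and equal to $\gamma\mu^2$ on $[-1,1]$, with $\gamma>0$ and $\gamma\ge1-\beta$. For $|\mu|<1$, put $\xi=\mu(\gamma-\beta)/(\gamma+\beta)$. Then $|\xi|<1$, $|\mu+\xi|<2$, and the next weight is $\mu/(\gamma+\beta)\in(-1,1)$. Near this $\xi$ the minimand equals $(\mu+\xi)^2/4+\gamma(\mu-\xi)^2/(4\beta)$, which is stationary there. By convexity, $\xi$ is a minimizer.

Hence $\mathscr DV(\mu)=\gamma\mu^2/(\gamma+\beta)$ on $[-1,1]$, and the new coefficient is again at least $1-\beta$. Start from $V(\mu)=\mu^2$ on $[-1,1]$ and $2|\mu|-1$ elsewhere. On $[-1,1]$, the iterates are $\mu^2/b_{n+1}$, and

$$\mathscr D^nV(\mu)-(1-\beta)\mu^2=\frac{\beta^{n+1}}{b_{n+1}}\,\mu^2. \tag{1}$$

The error is of order $1/n$ until $n\approx1/(1-\beta)$, and of order $(1-\beta)\beta^n$ afterwards. We will show that this is the worst case for strongly concave problems.

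## 3 Incentive-constrained problems

Shocks $s_t$ follow a Markov chain on a finite set $\mathbb S$, with transition matrix $Q$ and $q=\min Q(s,s')>0$. Write $E_t$ for expectation given $s_0,\dots,s_t$. Agents discount at $\delta\in(0,1)$ and the principal at $\beta\in[\delta,1]$.

A *plan* is an adapted sequence of actions $x_t\in X$. It pays the principal $\varphi_{s_t}(x_t)$ at date $t$. Its promises $w_t\in\mathbb R^N$, which are bounded, and its constraint values $G_t\in\mathbb R^M$ satisfy

$$w_t=a_{s_t}(x_t)+\delta E_t[A_{s_ts_{t+1}}w_{t+1}],\qquad G_t=g_{s_t}(x_t)+\delta E_t[B_{s_ts_{t+1}}w_{t+1}], \tag{2}$$

for given matrices $A_{ss'}$ and $B_{ss'}$. The plan is *feasible* if $G_t\ge0$ at every history. We often omit shock subscripts. For $\beta<1$, the value function is

$$V^*(s,\mu)=\sup_{\text{feasible plans from }s}\Big\{\mu\cdot w_0+E\sum_{t\ge0}\beta^t\varphi(x_t)\Big\}.$$

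We fix a norm $|\cdot|$ on promises and use its dual norm on weights. Multipliers carry the $\ell^1$ norm and actions the Euclidean norm.

**Assumption 1** (Primitives). *$X$ is a compact convex subset of a Euclidean space. Each $\varphi_s:X\to[-\infty,\infty)$ is concave and upper semicontinuous, each $a_s$ is affine, and each $g_s$ is concave and continuous. Also, $|A_{ss'}w|\le|w|$ for all $w$.*

**Assumption 2** (Slack). *There are a plan and a number $\sigma>0$ such that, at every history, each component of $G_t$ is at least $2\sigma$ and $\varphi(x_t)\ge-1/\sigma$.*

**Assumption 3** (Curvature). *There is a nondecreasing function $\omega\ge0$, positive on $(0,\infty)$, such that*

$$\varphi_s\Big(\frac{x+\tilde x}2\Big)\ge\frac{\varphi_s(x)+\varphi_s(\tilde x)}2+\omega(|x-\tilde x|).$$

The objective is *strongly concave* if one can take $\omega(r)=cr^2$ with $c>0$.

This format contains the problems of MPS with affine agent pay offs, the case in which their Proposition 3 covers all weights. There, $x$ lists an action $y_{s'}$ for each next shock, and $\varphi_s(x)=\sum_{s'}Q(s,s')f(s',y_{s'})$. The promise coordinates are $\sum_{s'}Q(s,s')U^i(s')$ for $i\in\mathbb I_1$ and $Q(s,s')U^i(s')$ for $i\in\mathbb I_2$. The matrices $A_{ss'}$ are nonnegative with unit column sums, so they do not increase the $\ell^1$ norm.

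## 4 The dual recursion

### 4.1 The operator and its domain

Multipliers $\eta_t\in\mathbb R_+^M$ update weights according to

$$\mu_{t+1}=\frac\delta\beta\big(A_{s_ts_{t+1}}^\top\mu_t+B_{s_ts_{t+1}}^\top\eta_t\big). \tag{3}$$

Let $\nu(s,\mu,\eta)=\max_{x\in X}\{\varphi_s(x)+\mu\cdot a_s(x)+\eta\cdot g_s(x)\}$. With $(s_0,\mu_0)=(s,\mu)$, the operator of MPS is

$$\mathscr DV(s,\mu)=\inf_{\eta_0\ge0}\{\nu(s,\mu,\eta_0)+\beta EV(s_1,\mu_1)\}. \tag{4}$$

Let $\hat W(s)$ be the set of promises that the slack plan makes after histories ending in $s$. Fix $\varepsilon_0>0$ so small that changing the promises in (2) by at most $\varepsilon_0$ changes each component of $G_t$ by at most $\sigma$. Fix also a positive $\bar w\ge\max|a_s(x)|/(1-\delta)$, which bounds the promises of every plan.

**Definition 1.** For $L\ge\bar w$, $\mathscr V_L$ is the set of functions $V$ such that each $V(s,\cdot)$ is convex and $L$-Lipschitz, $|V(s,0)|\le L$, and

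$$V(s,\mu)\ge\mu\cdot w-\varepsilon_0|\mu|-L\qquad\text{for all }\mu\text{ and all }w\in\hat W(s). \tag{5}$$

Every $\mathscr V_L$ contains $V^0(s,\mu)=\bar w|\mu|$, so a starting function is available without knowledge of the slack plan. We measure errors by

$$\|U\|=\sup_{s,\mu}\frac{|U(s,\mu)|}{1+|\mu|},\qquad [U]=\inf_{c\in\mathbb R}\|U-c\|.$$

Write $V_n=\mathscr D^nV$ and fix a reference shock $s_*$. Throughout, $C$ is a constant that may change from line to line. It depends only on $L$ and on the primitives other than $\beta$.

### 4.2 Finite-horizon solutions

An *$n$-period plan* specifies actions for $t<n$ and a terminal promise $w_n$, with earlier promises given by (2). For any such plan and any multiplier process, (2) and (3) give

$$\mu_t\cdot w_t+\eta_t\cdot G_t=\mu_t\cdot a(x_t)+\eta_t\cdot g(x_t)+\beta E_t[\mu_{t+1}\cdot w_{t+1}]. \tag{6}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and $V\in\mathscr V_L$. Each $V_n(s,\cdot)$ is convex and $L$-Lipschitz. From each $(s,\mu)$ there are a feasible $n$-period plan with $|w_t|\le L$ and a multiplier process such that:*

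*(a) for $t<n$, $x_t$ attains $\nu(s_t,\mu_t,\eta_t)$ and $\eta_t\cdot G_t=0$;*

*(b) for $t<n$, $V_{n-t}(s_t,\mu_t)=\nu(s_t,\mu_t,\eta_t)+\beta E_tV_{n-t-1}(s_{t+1},\mu_{t+1})$;*

*(c) for $t\le n$, $w_t$ is a subgradient of $V_{n-t}(s_t,\cdot)$ at $\mu_t$.*

*Proof.* See Appendix A. ∎

We call such a pair a *solution* for $V$. Every continuation of a solution is again a solution.

Take the multipliers of a solution and any $n$-period plan $(x^\circ,w^\circ)$, and put $Y_t=V_{n-t}(s_t,\mu_t)-\mu_t\cdot w_t^\circ$. By (b) and (6),

$$Y_t\ge\varphi(x_t^\circ)+\eta_t\cdot G_t^\circ+\beta E_tY_{t+1}. \tag{7}$$

Equality holds for the solution's own plan.

**Lemma 2.** *Let Assumptions 1 and 2 hold and $V\in\mathscr V_L$. Every $n$-period solution satisfies*

$$|\eta_0|\le C(1+|\mu_0|),\qquad \beta^jE|\mu_j|\le C(j+1)+\frac{C|\mu_0|}{j+1}\quad(j\le n). \tag{8}$$

*Moreover, there is $L'\ge L$, independent of $V$, $n$ and $\beta$, such that $V_n-V_n(s_*,0)\in\mathscr V_{L'}$.*

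*Proof.* See Appendix A. ∎

Choose $k\ge1$ so that $C/(k+1)\le\frac14$ in (8). Then choose $\beta_0\in(\delta,1)$ with $\beta_0^k\ge\frac12$. For $\beta\ge\beta_0$ and dates within the horizon,

$$E_t|\mu_{t+k}|\le\tfrac12|\mu_t|+C,\qquad E_t|\mu_{t+j}|\le C(1+|\mu_t|). \tag{9}$$

The second bound follows by iterating the first and using (8) for the remaining dates.

Now let $V,\tilde V\in\mathscr V_L$ and $U_n=V_n-\tilde V_n$. Using the multipliers of a solution for $\tilde V$ in the minimization for $V$ gives

$$U_n(s,\mu)\le\beta^jEU_{n-j}(s_j,\tilde\mu_j). \tag{10}$$

Together with the symmetric inequality and (9), this yields

$$\|U_n\|\le C\beta^j\|U_{n-j}\|,\qquad [U_n]\le C\beta^j[U_{n-j}]. \tag{11}$$

## 5 Convergence

The estimates (11) rely on discounting. This section obtains convergence from curvature instead. The following condition is used only for the geometric rate.

**Assumption 4** (Smoothness and rank).

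*(i) Each $g_s$ is affine. Each $\varphi_s$ is strongly concave and is twice continuously differentiable on the interior of $X$. For every vector $p$, the maximizer of $\varphi_s(x)+p\cdot x$ is interior.*

*(ii) There is $k_0$ with the following property. From any shock, any change in $w_0$ can be produced by a change in $x_0,\dots,x_{k_0-1}$, not restricted to $X$, that holds $w_{k_0}$ and $G_0,\dots,G_{k_0-1}$ fixed.*

**Proposition 1.** *Let Assumptions 1 to 3 hold. There is a sequence $r_n\to0$ such that $[\mathscr D^nV-\mathscr D^n\tilde V]\le r_n$ for all $n\ge1$, $V,\tilde V\in\mathscr V_L$ and $\beta\in[\beta_0,1]$. Under strong concavity one can take $r_n=C/n$. Under Assumption 4 one can take $r_n=C\alpha^n$ with $\alpha<1$.*

*Proof.* Steps 1 to 4 show that

$$|U_n(s,\mu)-U_n(s,0)|\le r_n(1+|\mu|). \tag{12}$$

Step 5 compares different shocks.

**Step 1: exchanging continuations.** Take two initial weights $\mu$ and $\tilde\mu$, one of them zero. Consider four $n$-period solutions from $s$:

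- $(x_t,w_t,\mu_t,\eta_t)$, for $V$ from $\mu$;
- $(\tilde x_t,\tilde w_t,\tilde\mu_t,\tilde\eta_t)$, for $\tilde V$ from $\tilde\mu$;
- one with weights $\mu_t'$, for $\tilde V$ from $\mu$;
- one with weights $\mu_t''$, for $V$ from $\tilde\mu$.

Let $e_t=1+|\mu_t|+|\tilde\mu_t|+|\mu_t'|+|\mu_t''|$. Write $\Delta$ for the difference between the first two solutions. Put $F_t=V_{n-t}(s_t,\mu_t)-\mu_t\cdot w_t$, and define $\tilde F_t$ likewise.

Let $\tau\le n$ be a stopping time. Sum (7) up to $\tau$ along the first plan, once with its own weights and once with $\mu_t'$. Lemma 1(c) gives $\tilde V_{n-\tau}(s_\tau,\mu_\tau')\ge\tilde F_\tau+\mu_\tau'\cdot\tilde w_\tau$. Subtracting the two sums, we obtain

$$U_n(s,\mu)\le E\beta^\tau(F_\tau-\tilde F_\tau+\mu_\tau'\cdot\Delta w_\tau).$$

Symmetrically, $-U_n(s,\tilde\mu)\le E\beta^\tau(\tilde F_\tau-F_\tau-\mu_\tau''\cdot\Delta w_\tau)$. Adding these,

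$$I:=U_n(s,\mu)-U_n(s,\tilde\mu)\le E\big[\beta^\tau e_\tau|\Delta w_\tau|\big]. \tag{13}$$

We therefore need dates at which the weights are small and the two promises are close.

**Step 2: an energy inequality.** Put $d_t=|\Delta x_t|$ for $t<n$, and $J_t=\Delta\mu_t\cdot\Delta w_t$. Compare the maximizer $x_t$ with the midpoint of $x_t$ and $\tilde x_t$. By Assumption 3, $\tilde x_t$ falls short of $\nu(s_t,\mu_t,\eta_t)$ by at least $2\omega(d_t)$. Adding the symmetric statement gives

$$\Delta\mu_t\cdot\Delta a(x_t)+\Delta\eta_t\cdot\Delta g(x_t)\ge4\omega(d_t).$$

Complementary slackness gives $\Delta\eta_t\cdot\Delta G_t\le0$. So (6), applied to the differences, yields $J_t-\beta E_tJ_{t+1}\ge4\omega(d_t)$.

Let $W_t\ge0$ be any process with $W_0$ constant and $W_{t+1}$ known at date $t$. Multiply the last inequality by $\beta^tW_{t+1}$ and sum:

$$4E\sum_{t<n}\beta^tW_{t+1}\omega(d_t)\le W_0J_0+E\sum_{t<n}\beta^t(W_{t+1}-W_t)J_t-E\beta^nW_nJ_n. \tag{14}$$

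Set $d_n=1$ and $D_t=\sum_{i=0}^{n-t}\delta^iE_td_{t+i}$. By (2) and the definition of $e_t$,

$$|\Delta w_t|\le CD_t,\qquad |J_t|\le e_t|\Delta w_t|\le2Le_t. \tag{15}$$

**Step 3: a random cutoff.** Put $e_t=0$ for $t>n$ and $Z_t=\sum_{i<k}E_te_{t+i}$. By (9), $e_t\le Z_t\le Ce_t$ for $t\le n$, and

$$E_tZ_{t+1}\le Z_t-\tfrac12e_t+C\qquad(t<n).$$

Hence there are constants $\bar e$, $\theta\in(0,1)$ and $\Lambda>1$ such that $E_tZ_{t+1}\le\theta Z_t$ when $e_t>\bar e$, and $E_tZ_{t+1}\le\Lambda Z_t$ always.

Call a date $t<n$ *good* if $e_t\le\bar e$. Let $K_t$ count the good dates before $t$. Then $\theta^{K_t-t}\Lambda^{-K_t}Z_t$ is a supermartingale. Choose $\pi\in(0,1)$ with $\vartheta:=\theta^{1-\pi}\Lambda^\pi<1$. It follows that

$$E\big[e_n1_{\{K_n\le\pi n\}}\big]\le C\vartheta^ne_0. \tag{16}$$

Let $h=\lfloor\pi n/2\rfloor$. The finitely many $n$ with $h=0$ are covered by the Lipschitz bound in Lemma 1, so assume $h\ge1$. Define

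$$\chi_t=\max\{0,\min(K_t,2h-K_t)\},\qquad \chi_{n+1}=\chi_n.$$

This process starts at zero, and $\chi_{t+1}$ is known at date $t$. It moves by at most one, and only after good dates. Also, $\chi_n=0$ outside the event in (16).

Put $\Sigma=E\sum_{t<n}\beta^t\chi_{t+1}d_t$. Since $\chi_{t+1}\le\chi_{t+i+1}+i$ and $\delta/\beta\le\delta/\beta_0<1$, (15) gives

$$E\sum_{t<n}\beta^t\chi_{t+1}|\Delta w_t|\le C\sum_{t<n}\sum_{i=0}^{n-t}\Big(\frac\delta\beta\Big)^iE\beta^{t+i}(\chi_{t+i+1}+i)d_{t+i}\le C(\Sigma+n). \tag{17}$$

Let $\tau_i$ be the $i$-th good date, or $n$ if there is none. If $i\le h$ and $\tau_i<n$, then $\chi_{\tau_i+1}=i$. Average (13) over the times $\tau_i$ with $h/2<i\le h$. Using (17) when $\tau_i<n$ and (16) otherwise, we get

$$I\le\frac{C(\Sigma+n)}{n^2}+C\vartheta^ne_0. \tag{18}$$

**Step 4: three choices of $W$.**

*General curvature.* Take $W_t=1$. Then (14), (15) and (9) give $E\sum_{t<n}\beta^t\omega(d_t)\le Ce_0$. For each $\varepsilon>0$ we have $d_t\le\varepsilon+C\omega(d_t)/\omega(\varepsilon)$. Thus $\Sigma\le n^2\varepsilon+Cne_0/\omega(\varepsilon)$, and (18) gives

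$$I\le Ce_0\Big(\varepsilon+\frac1{n\omega(\varepsilon)}+\frac1n\Big).$$

The infimum of the bracket over $\varepsilon$ tends to zero as $n\to\infty$.

*Strong concavity.* Take $W_t=\chi_t^2$. Its increment has absolute value at most $2\chi_{t+1}+1$ at good dates, and is zero at other dates. By (14)–(17),

$$E\sum_{t<n}\beta^t\chi_{t+1}^2d_t^2\le C(\Sigma+n)+Cn^2\vartheta^ne_0\le C(\Sigma+ne_0).$$

Cauchy–Schwarz gives $\Sigma^2\le Cn(\Sigma+ne_0)$, so $\Sigma\le Cne_0$. By (18), $I\le Ce_0/n$.

*Assumption 4.* We first claim that $|\Delta\mu_t|\le CD_t$ at good dates. If $t+k_0>n$, this holds because $D_t\ge\delta^{k_0}$.

Otherwise, let $(\zeta_i)_{i<k_0}$ be a change of actions from date $t$ that moves $w_t$ by a coordinate vector $v$, as in Assumption 4(ii). The first-order conditions for the actions and (6) give

$$\mu_t\cdot v=-E_t\sum_{i<k_0}\beta^i\nabla\varphi(x_{t+i})\cdot\zeta_i,$$

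and likewise for $\tilde\mu_t$. By (3) and (8), the weights and multipliers at these $k_0$ dates are at most $C$. The actions therefore lie in a fixed compact convex subset of the interior of $X$, on which $\nabla\varphi$ is Lipschitz. Subtracting the two identities proves the claim. In particular, $|J_t|\le CD_t^2$ at good dates.

Take $W_t=\exp(\rho\chi_t)$, with $\rho\in(0,1]$ small enough that

$$\exp(\rho)\,\delta/\beta_0\le\tfrac12(1+\delta/\beta_0),\qquad \exp(\rho\pi/2)\,\vartheta\le1.$$

By (9) and (16), $E[W_ne_n]\le Ce_0$. Put $\mathcal E=E\sum_{t<n}\beta^tW_{t+1}d_t^2$. We have $D_t^2\le C\sum_i\delta^iE_td_{t+i}^2$ and $W_{t+1}\le\exp(\rho i)W_{t+i+1}$. Summing as in (17),

$$E\sum_{t<n}\beta^tW_{t+1}D_t^2\le C(\mathcal E+e_0), \tag{19}$$

with $C$ independent of $\rho$.

At good dates $|W_{t+1}-W_t|\le2\rho W_{t+1}$, and at other dates the increment is zero. So (14) gives $\mathcal E\le Ce_0+C\rho\,\mathcal E$. Fix $\rho$ small enough to absorb the last term. Then $\mathcal E\le Ce_0$.

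If $\tau_h<n$, then $W_{\tau_h+1}=\exp(\rho h)$. Apply (13) at $\tau_h$, and use (15), (16), (19) and Cauchy–Schwarz:

$$I\le C\exp(-\rho h/2)\sqrt{e_0}+C\vartheta^ne_0.$$

Since either initial weight may be the zero one, (12) holds in all three cases.

**Step 5: different shocks.** Set $r_0=2L$. Apply (10) with $j=1$ in both directions, together with (9) and (12):

$$\Big|U_n(s,0)-\beta\sum_{s'}Q(s,s')U_{n-1}(s',0)\Big|\le Cr_{n-1}.$$

Let $u_n=\max_sU_n(s,0)-\min_sU_n(s,0)$. Then $u_0\le4L$ and $u_n\le(1-q)u_{n-1}+Cr_{n-1}$. In the three cases, $u_n$ is therefore uniformly $o(1)$, $O(1/n)$ and geometrically small. Combining this with (12) and enlarging $r_n$ proves the proposition. ∎

*Normalized iteration* starts from $R_0=V-V(s_*,0)$ and sets

$$\lambda_n=\mathscr DR_n(s_*,0),\qquad R_{n+1}=\mathscr DR_n-\lambda_n.$$

Thus $R_n=V_n-V_n(s_*,0)$. Let $L_0$ be the constant $L'$ that Lemma 2 gives for $L=\bar w$. We can now state the main result.

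**Theorem 1.** *Let Assumptions 1 to 3 hold and $L\ge L_0$. There is $\beta_0<1$ such that, for each $\beta\in[\beta_0,1]$, exactly one pair $(R^*,\lambda^*)\in\mathscr V_L\times\mathbb R$ satisfies*

$$\mathscr DR^*=R^*+\lambda^*,\qquad R^*(s_*,0)=0.$$

*If $\beta<1$, then $V^*=R^*+\lambda^*/(1-\beta)$. If $\beta=1$, then $\lambda^*$ is the largest long-run average expected payoff of a feasible plan. For $V\in\mathscr V_L$ and $n\ge1$, the error $\mathrm{err}_n=\|R_n-R^*\|+|\lambda_n-\lambda^*|$ satisfies the following.*

*(i) It tends to zero, uniformly in $V$ and $\beta$.*

*(ii) If the objective is strongly concave, then $\mathrm{err}_n\le C\beta^n/b_n$. Moreover, for $V,\tilde V\in\mathscr V_L$,*

$$[\mathscr D^nV-\mathscr D^n\tilde V]\le\frac{C\beta^n\,[V-\tilde V]}{1+b_n[V-\tilde V]}. \tag{20}$$

*(iii) If Assumption 4 holds, then $\mathrm{err}_n\le C\alpha^n$ for some $\alpha<1$.*

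*Neither $C$ nor $\alpha$ depends on $\beta$.*

*Proof.* Take $L'$ from Lemma 2. Choose $\beta_0$, and apply Proposition 1 and (11), for the class $\mathscr V_{L'}$.

*The strongly concave bound.* Put $T=\min\{n,\lceil1/(1-\beta)\rceil\}$, with $T=n$ if $\beta=1$. Then $b_n\le T$ and $\beta^{-T}\le C$. Hence

$$[U_n]\le C\beta^{n-T}[U_T]\le C\beta^n/b_n.$$

We use this as $r_n$ in case (ii). Combining it with $[U_n]\le C\beta^n[U_0]$ proves (20).

*Convergence.* Every $R_j$ lies in $\mathscr V_{L'}$, and $\|U-U(s_*,0)\|\le2[U]$ for every $U$. Therefore

$$\|R_{n+j}-R_n\|\le2[\mathscr D^nR_j-\mathscr D^nV]\le2r_n.$$

So $R_n$ has a limit $R^*$, with $\|R_n-R^*\|\le2r_n$. By Proposition 1 the limit does not depend on $V$. Starting from $V^0$ shows that it lies in $\mathscr V_{L_0}\subset\mathscr V_L$.

By (11), $\|\mathscr DR_n-\mathscr DR^*\|\le Cr_n$. With $\lambda^*=\mathscr DR^*(s_*,0)$, this gives the Bellman equation and the bounds (i)–(iii). Any other solution in $\mathscr V_L$ is unchanged by normalized iteration, so it equals $R^*$.

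*Identification.* Note that $\mathscr D^jR^*=R^*+b_j\lambda^*$. For a plan, write $\Pi_j=\mu\cdot w_0+E\sum_{t<j}\beta^t\varphi(x_t)$. Every feasible plan has $|w_j|\le\bar w$. So (7) and (11) give

$$\Pi_j\le\mathscr D^jV^0(s,\mu)\le R^*(s,\mu)+b_j\lambda^*+C\beta^j(1+|\mu|).$$

Conversely, take an $n$-period solution for $R^*$. Equality in (7), together with (9), gives for $j\le n$

$$\Pi_j\ge R^*(s,\mu)+b_j\lambda^*-C\beta^j(1+|\mu|).$$

Let $n\to\infty$ along a subsequence on which actions and promises converge at each history. The limit satisfies (2) and is feasible. By upper semicontinuity it satisfies the last inequality for every $j$. Now let $j\to\infty$ in both bounds, first dividing by $j$ if $\beta=1$. ∎

**Discussion of assumptions.** The example of Section 2 is strongly concave, and $(y_t,z_t)=(0,1)$ is a slack plan. Its starting function belongs to $\mathscr V_L$. By (1), its error is at least $\beta^n/(8b_n)$. The order in (ii) is therefore sharp for every $n$ and $\beta$, and (iii) does not follow from strong concavity alone.

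Assumption 3 cannot be dropped. In that example, set $\beta=1$, change the payoff to $-z_t$, and change the constraints to $z_t\ge\pm(w_t+w_{t+1})$. Then

$$\mathscr DV(\mu)=\inf_\xi\Big\{|\mu+\xi|+(|\xi|-1)^++V\Big(\frac{\mu+3\xi}2\Big)\Big\}.$$

If $V$ is convex and is $\frac12$-Lipschitz on $[-1,1]$, then $\xi=-\mu$ is optimal for $|\mu|<1$. Thus $\mathscr DV(\mu)=V(-\mu)$ there, and the iterates of $\mu^+/2$ oscillate forever.

The constants and $\beta_0$ depend on $\delta$ and on the slack $\sigma$. We make no claim of uniformity as $\delta\to1$.

## 6 Applications

In the applications of MPS, $f(s,\cdot)$ is strictly concave on a bounded interval. This implies Assumption 3. Indeed, if $|y-\tilde y|\ge\varepsilon$, the midpoint gain is at least that of the concentric interval of length $\varepsilon/2$. These smaller intervals lie in a compact subset of the interior, so their gains have a positive lower bound. Since $Q>0$, the bound passes to $\varphi_s$.

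**Example 1** (One-sided limited commitment). Take Example 1 of MPS, allowing $\beta>\delta$. Their assumptions make the flow utility of the whole endowment at least as large as the flow outside option in each state. Suppose it is strictly larger in some state. Since $Q>0$, always giving the agent the whole endowment satisfies Assumption 2. Theorem 1(i) applies, and so does (ii) if $f$ is strongly concave.

**Example 2** (Hidden information). Take Example 2 or 3 of MPS. Types are distinct positive numbers, i.i.d. or Markov with $Q>0$. The agent receives $sy$. The principal receives $f(s,y)=sy-\psi\kappa(y)$, where $\kappa$ is the inverse utility function on $[\underline y,\overline y)$. Setting $f(s,\overline y)=-\infty$ gives Assumption 1.

To construct a slack plan, let $v_r=(r,\delta^TE[s_T\mid s_0=r])$. For large $T$ these vectors are pairwise nonproportional, because $E[s_T\mid s_0=r]$ has a positive limit independent of $r$. Let $p_r=v_r/|v_r|_2$.

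Start from a constant interior allocation. Let a report $r$ at any date $t$ add $\varepsilon p_r$ to $(y_t,y_{t+T})$. For small $\varepsilon$, allocations stay in a compact subset of the interior. Type $r$ reporting $\hat r$ obtains $\varepsilon v_r\cdot p_{\hat r}$, plus terms that do not depend on this report. By Cauchy–Schwarz, truth-telling is strictly best, with a margin independent of history.

Thus Theorem 1(i) applies under the preference assumptions of MPS, and (ii) applies if $\kappa$ is strongly convex. This includes persistent private information with an undiscounted principal.

Adding the same amount to all allocations at one date leaves every incentive constraint unchanged. Assumption 4(ii) therefore holds in the i.i.d. case, where the promise is scalar. It holds in the Markov case if $\mathbf s,Q\mathbf s,\dots,Q^{|\mathbb S|-1}\mathbf s$ are linearly independent, where $\mathbf s$ is the vector of types.

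Assumption 4(i) excludes the lower corner, which the objective of MPS does not. It holds, for instance, if $\kappa$ is twice continuously differentiable and a positive multiple of $\log(y-\underline y)$ is added to $f$. With both conditions in place, Theorem 1(iii) gives a geometric rate independent of $\beta$.

## 7 Policies

The bounds on values carry over to actions, again uniformly in $\beta$.

**Proposition 2.** *In the setting of Theorem 1, let $x$ be the first action of an $(n+1)$-period solution for $V$ from $(s,\mu)$. Let $x^*$ be the first action of any solution for $R^*$ from $(s,\mu)$. Then*

$$\omega(|x-x^*|)\le C(1+|\mu|)\,\|R_n-R^*\|.$$

*Proof.* Let $\eta$ and $\mu_1$ belong to the first solution, and mark the second with stars. As in Step 2, $x^*$ falls short of $\nu(s,\mu,\eta)$ by at least $2\omega(|x-x^*|)$. By (6) and $\eta\cdot G_0^*\ge0$,

$$\nu(s,\mu,\eta)+\beta ER^*(s_1,\mu_1)\ge2\omega(|x-x^*|)+\varphi(x^*)+\mu\cdot w_0^*+\beta E\big(R^*(s_1,\mu_1)-\mu_1\cdot w_1^*\big).$$

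By Lemma 1(c), replacing $\mu_1$ with $\mu_1^*$ does not raise the right side. That side then equals $2\omega(|x-x^*|)+\mathscr DR^*(s,\mu)$. By (9), the left side is at most $\mathscr DR_n(s,\mu)+C(1+|\mu|)\|R_n-R^*\|$. The result follows from (11). ∎

Taking $V=R^*$ shows that $x^*$ is unique. It is therefore the first action of the optimal plan constructed in the proof of Theorem 1. Under strong concavity,

$$|x-x^*|^2\le C(1+|\mu|)\,\beta^n/b_n.$$

# Appendix

## A Proofs

**Proof of Lemma 1.** Put $P(s,w)=\inf_\mu\{V(s,\mu)-\mu\cdot w\}$. This function is concave and upper semicontinuous, and equals $-\infty$ for $|w|>L$. By conjugate duality, $V(s,\mu)=\max_w\{P(s,w)+\mu\cdot w\}$. Consider the problem of maximizing

$$\mu\cdot w_0+E\sum_{t<n}\beta^t\varphi(x_t)+\beta^nEP(s_n,w_n)$$

over feasible $n$-period plans.

The left side of (5) is convex and the right side is concave, so an affine function lies between them. Its slope $w'$ satisfies $|w'-w|\le\varepsilon_0$ and $P(s,w')\ge-L$. Take any continuation of the slack plan from $s$, and replace each date-$n$ promise by such a $w'$. Call the result an *adjusted slack plan*. It has slack at least $\sigma$ and a finite objective. Its initial promise has moved by at most $\delta^n\varepsilon_0$.

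The maximum is attained by compactness. We use the Lagrange multiplier theorem (Luenberger, 1969, Section 8.3). It states that a concave program with finitely many concave constraints, a finite value and a strictly feasible point has nonnegative multipliers at which the supremum of the Lagrangian equals that value. Every optimum then maximizes the Lagrangian and satisfies complementary slackness.

Write the constraint terms as $E\sum_{t<n}\beta^t\eta_t\cdot G_t$. By (6), the supremum of the Lagrangian is

$$E\sum_{t<n}\beta^t\nu(s_t,\mu_t,\eta_t)+\beta^nEV(s_n,\mu_n).$$

Backward induction shows that its infimum over multiplier processes is $V_n(s,\mu)$. So $V_n$ is the value of the program. Since $|w_n|\le L$ and $L\ge\bar w$ imply $|w_t|\le L$, this value is convex and $L$-Lipschitz in $\mu$.

Property (a) follows from the multiplier theorem. Every history has positive probability, so the multipliers are optimal after each history, which is (b).

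Finally, let $F_t$ be the principal's continuation payoff, including the terminal term. By (a), (b), (6) and the optimality of $w_n$ in the Lagrangian, $V_{n-t}(s_t,\mu_t)=F_t+\mu_t\cdot w_t$. The continuation plan is feasible at every weight $\mu'$, so $V_{n-t}(s_t,\mu')\ge F_t+\mu'\cdot w_t$. This is (c). ∎

**Proof of Lemma 2.** The case $n=0$ is immediate. For a solution from $(s,\mu)$ with $n\ge1$, put

$$m_j=\beta^jE|\mu_j|,\qquad S_j=\sum_{i\le j}m_i,\qquad H_j=\sum_{i<j}\beta^iE|\eta_i|,\qquad v_j=\beta^jEV_{n-j}(s_j,0).$$

By (3), $m_{j+1}\le\delta m_j+C\beta^jE|\eta_j|$. Hence $S_j\le C(|\mu|+H_j)$.

Sum (7) over $j$ periods along an adjusted slack plan with promises $\hat w_t$. The final term is at least $v_j-2Lm_j$, by the Lipschitz bound. When $j=n$ it is at least $v_n-2L$, because $P(s_n,\hat w_n)\ge-L$. Thus

$$V_n(s,\mu)-\mu\cdot\hat w_0\ge v_j+\sigma H_j-C\big(j+1+m_j1_{\{j<n\}}\big). \tag{21}$$

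Choosing zero multipliers for $j$ periods gives $V_n(s,0)\le v_j+Cj$. Subtracting,

$$V_n(s,\mu)-V_n(s,0)-\mu\cdot\hat w_0\ge\sigma H_j-C\big(j+1+m_j1_{\{j<n\}}\big). \tag{22}$$

*Bounds on weights.* The left side of (22) is at most $2L|\mu|$. So there is a constant $K>1$ with

$$S_j\le K\big(j+1+|\mu|+m_j1_{\{j<n\}}\big).$$

For $1\le j<n$, substituting $m_j=S_j-S_{j-1}$ gives

$$S_{j-1}\le(1-1/K)S_j+j+1+|\mu|.$$

Also $S_{n-1}\le S_n\le K(n+1+|\mu|)$. Iterating backwards and summing the geometric series yields $S_j\le C(j+1+|\mu|)$ for all $j\le n$. Then (22) with $j=1$ gives the bound on $\eta_0$.

Apply the bound on $S$ to the continuations at date $i\le j$. This gives $m_j\le C(j+1+m_i)$. Averaging over $i=0,\dots,j$ and using the bound on $S_j$ once more proves (8).

*Invariance.* The bounds $V_n(s,0)\le v_1+C$ and (21), with $j=1$ and $\mu=0$, give

$$\Big|V_n(s,0)-\beta\sum_{s'}Q(s,s')V_{n-1}(s',0)\Big|\le C.$$

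Multiplication by $Q$ reduces the range of a vector by a factor of at most $1-q$. Hence $|V_n(s,0)-V_n(s_*,0)|\le C$ for all $n$.

Finally, fix $w\in\hat W(s)$ and take the corresponding adjusted slack plan, so that $|\hat w_0-w|\le\delta\varepsilon_0$. Use (22) with $j=\min(n,j_0)$, and then (8):

$$V_n(s,\mu)-V_n(s,0)\ge\mu\cdot w-\Big(\delta\varepsilon_0+\frac C{j_0+1}\Big)|\mu|-C(j_0+1).$$

Choose $j_0$ with $C/(j_0+1)\le(1-\delta)\varepsilon_0$. Then $V_n-V_n(s_*,0)$ satisfies Definition 1 with a constant $L'$ independent of $V$, $n$ and $\beta$. ∎
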